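\documentclass[11pt]{article}
\usepackage[letterpaper,hmargin=1in,vmargin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of the Tail Bound for\\
$t$-Wise Independence with Local Dependencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short, self-contained proof of the tail bound of
Gradwohl and Yehudayoff. The bound concerns sums of $[0,1]$-valued
random variables that are indexed by the vertices of a graph and are
$t$-wise independent, for an even $t$, on each independent set. The
moment estimate that the original proof quotes is replaced by an
induction on $t$, whose step is one application of the mean value
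theorem.
\end{abstract}

\section{Introduction}

A sum $X=X_1+\cdots+X_n$ of independent $[0,1]$-valued random variables
is concentrated around its mean, as shown by Chernoff \cite{C52} and
Hoeffding \cite{H63}. Concentration survives when independence is
weakened. Janson \cite{J04} places the variables on the vertices of a
graph $G$, and needs independence only among pairwise non-adjacent
vertices. Bellare and Rompel \cite{BR94}, and Schmidt, Siegel and
Srinivasan \cite{SSS95}, need it only among $t$ variables at a time.

Gradwohl and Yehudayoff \cite{GY07} allow both relaxations at once. They
show that if $t>0$ is even and the variables on each independent set of
$G$ are $t$-wise independent, then for all $a>0$,
\begin{equation}\label{eq:GY}
\Pr\big[|X-\E[X]|\ge a\big]
<2\sqrt{\pi t}\left(\frac{\sqrt{nt\,\chi(G)}}{a}\right)^t .
\end{equation}
Following Janson, they split $X$ into color classes. They quote from
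\cite{BR94} a bound on the $t$-th moment of each class, and this bound
carries most of the difficulty.

Here we prove \eqref{eq:GY} from first principles, under the same
hypotheses and without the factor $2\sqrt{\pi t}$. We keep the color
classes, and combine them by the triangle inequality in $L^t$ (which is
what the optimized use of Jensen's inequality in \cite{GY07} amounts
to). The simplification is in the moment bound,
Lemma~\ref{lem:moment}. Its statement is known -- see Karagulyan
\cite[Corollary~1.3]{K20} for a version with the optimal constant -- and
the factor $2\sqrt{\pi t}$ can also be removed using known estimates.
Our contribution is only the proof.

\subsection{Motivation}

The moment bound says that a sum $S$ of $m$ centered, $t$-wise
independent variables $Z_i\in[-1,1]$ satisfies $\E[S^t]\le(mt)^{t/2}$
for even $t$. We describe two groups of earlier arguments for bounds of
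this kind, to show which steps are saved and which are borrowed.

\subsubsection{Exponential bounds and counting}

Bellare and Rompel \cite{BR94} pass to fully independent variables,
invoke a Chernoff--Hoeffding bound, integrate the tail, and apply
Stirling's formula. One may instead expand $S^t$ and estimate the terms
in which no index occurs exactly once, as in \cite{SSS95}. The shortest
form of this argument that we know is folklore: subtract an independent
copy of $S$, compare moments by Jensen's inequality, discard by symmetry
the terms containing an odd power, and count the remaining terms using
perfect matchings. Skorski \cite{S22} uses symmetrization and a finer
count to obtain bounds that depend on the variance. The proof below
needs no exponential bound, no independent copy and no counting.

\subsubsection{Stein's method}

We start from the identity $\E[S^t]=\sum_i\E[Z_iS^{t-1}]$ and compare
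$S$ with $S-Z_i$. This leave-one-out idea comes from Stein's method
\cite{S72}. Chatterjee \cite[Theorem~1.5(iii)]{C07} derives moment
bounds by that method, using an exchangeable pair, a convexity estimate
for differences of powers, and H\"older's inequality. For sums with
random signs, a reduction from the $t$-th moment to the $(t-2)$-th
appears in Tropp \cite{T15}, who treats general summands by
symmetrization; see also Gao and Qian \cite{GQ26}.

The closest argument we know is that of Barbour, Ross and Wen
\cite[Theorem~2.2]{BRW18}, which applies to general Stein couplings. For
independent summands, they apply the mean value theorem to
$S^{t-1}-(S-Z_i)^{t-1}$ at each sample point. The intermediate point is
then random, so they bound the derivative by the sum of its values at
the endpoints, apply H\"older's inequality, and compare the moments of
$S-Z_i$ with those of $S$. For $|Z_i|\le1$ this gives
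$(2m(t-1))^{t/2}$, which for large $t$ is too weak for \eqref{eq:GY}.

We apply the mean value theorem \emph{after} taking the expectation. The
intermediate point is then $S-\theta Z_i$ for a constant
$\theta\in(0,1)$. This is a sum of the same kind as $S$, so induction
applies to it directly, and those three further steps disappear. We have
not seen this shortcut elsewhere.

\section{Definitions}

We use the terminology of \cite{GY07}. Throughout, $n$ and $m$ are
positive integers, and $G$ is a simple graph on the vertex set
$[n]=\{1,\ldots,n\}$.

\begin{definition}[independent set, chromatic number]
A set of vertices is \emph{independent} if it contains no edge of $G$.
The \emph{chromatic number} $\chi(G)$ is the least number of parts in a
partition of $[n]$ into independent sets.
\end{definition}

\begin{definition}[$t$-wise independence]
A family of $m$ random variables is \emph{$t$-wise independent} if each
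subfamily with exactly $t$ members is independent.
\end{definition}

If $m\ge t$, it follows that all smaller subfamilies are independent
too. If $m<t$ or $t=0$, the condition is empty.

\begin{definition}[$t$-agree]
Random variables $X_1,\ldots,X_n$ \emph{$t$-agree} with $G$ if
$(X_i)_{i\in I}$ is $t$-wise independent whenever $I$ is an independent
set of $G$.
\end{definition}

For even $t>0$ we write $\|Y\|_t=(\E[Y^t])^{1/t}$ for the $L^t$ norm of
a random variable $Y$. We use the convention $0^0=1$.

\section{Results}

Since $2\sqrt{\pi t}>1$, the following theorem implies \eqref{eq:GY},
which is Theorem~3.1 of \cite{GY07}.

\begin{theorem}\label{thm:main}
Suppose that $t>0$ is an even integer, and that the $[0,1]$-valued
random variables $X_1,\ldots,X_n$ $t$-agree with $G$. Write $X$ for
their sum and $\mu=\E[X]$. Then for all $a>0$,
\[
\Pr\big[|X-\mu|\ge a\big]
\le\left(\frac{\sqrt{nt\,\chi(G)}}{a}\right)^t .
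\]
\end{theorem}

If all degrees in $G$ are at most $d$, greedy coloring gives
$\chi(G)\le d+1$. Using the theorem with $apn$ in place of $a$, we
therefore also recover Corollary~3.2 of \cite{GY07}.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, suppose that all degrees in
$G$ are at most $d$, and that each $X_i$ is Bernoulli with mean
$p\in(0,1)$. Then for all $a>0$,
\[
\Pr\big[|X-pn|\ge apn\big]
\le\left(\frac{\sqrt{(d+1)t}}{ap\sqrt n}\right)^t .
\]
\end{corollary}

\section{Proof of Main Result}

We begin with the moment bound.

\begin{lemma}\label{lem:moment}
Let $t\ge0$ be an even integer, and let $S=Z_1+\cdots+Z_m$, where the
$Z_i$ are $t$-wise independent, $\E[Z_i]=0$ and $|Z_i|\le1$. Then
$\E[S^t]\le(mt)^{t/2}$.
\end{lemma}

\begin{proof}
We use induction on $t$, for all such sums at once. For $t=0$ both sides
equal $1$, so let $t\ge2$. We may assume $m\ge t$, since otherwise
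$S^t\le m^t\le(mt)^{t/2}$.

Fix $i$, and consider the polynomial
\[
g(x)=\E\big[Z_i\,(S-xZ_i)^{t-1}\big].
\]
Each monomial of $(S-Z_i)^{t-1}$ involves at most $t-1$ of the variables
and does not involve $Z_i$, so it is independent of $Z_i$. As
$\E[Z_i]=0$, we get $g(1)=0$. By the mean value theorem,
$g(0)=-g'(\theta)$ for some number $\theta\in(0,1)$, that is,
\[
\E\big[Z_iS^{t-1}\big]=(t-1)\,\E\big[Z_i^2\,(S-\theta Z_i)^{t-2}\big].
\]
Now $S-\theta Z_i$ is the sum $S$ with $Z_i$ shrunk to $(1-\theta)Z_i$,
so the induction hypothesis for $t-2$ applies to it. Since $Z_i^2\le1$
and $t-2$ is even, the right-hand side is thus at most
$t\,(mt)^{t/2-1}$. Summing over the $m$ values of $i$ gives
$\E[S^t]\le(mt)^{t/2}$.
\end{proof}

It remains to add up the color classes.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Partition $[n]$ into $k=\chi(G)$ independent sets $V_1,\ldots,V_k$, and
put $S_j=\sum_{i\in V_j}(X_i-\E[X_i])$. Each $S_j$ satisfies the
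hypotheses of Lemma~\ref{lem:moment} with $m=|V_j|$. The triangle
inequality, the lemma and Cauchy--Schwarz give, in turn,
\[
\|X-\mu\|_t\le\sum_{j=1}^k\|S_j\|_t
\le\sum_{j=1}^k\sqrt{t\,|V_j|}\le\sqrt{ntk}.
\]
By Markov's inequality,
$\Pr[|X-\mu|\ge a]\le\|X-\mu\|_t^t/a^t\le(\sqrt{ntk}/a)^t$.
\end{proof}

\end{document}
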